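# Tracking the Best Cut with a Matrix Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line prediction when the right expert is determined by $N$ hidden signs. Each trial names two signs and offers two experts. A comparator follows the first expert if the signs agree and the second if they differ, so finding the best comparator off-line is the Max-Cut problem. For every $c$-mixable loss we give a polynomial-time algorithm whose total loss exceeds that of the best comparator by less than $2cN$, on every sequence of every length $T$. For the log loss this is optimal within a factor of three. The best earlier efficient bounds known to us are of order $N^2$ or $\sqrt{NT}$.

The problem arises when the long-term memory of Bousquet and Warmuth must store look-up tables instead of single experts. For a pool of two opposite tables over $d$ contexts, with $k$ unannounced shifts, we obtain additional loss $O(c(d+k\log^2T)\log(dT))$. For the square loss and announced sections, we also obtain additive bounds for larger pools whose tables disagree at every context, and for a linear predictor that undergoes an unknown orthogonal map in each section.

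**Keywords:** On-line learning, mixable losses, long-term memory, Max-Cut, semidefinite relaxations.

## 1. Introduction

In prediction with expert advice, a master algorithm sees the predictions of several experts, makes its own, and then learns the outcome. It is measured against a comparator, which is a rule chosen with hindsight that selects one expert per trial. For mixable losses, such as the log loss and the square loss, the algorithm of Vovk (1990) keeps the additional loss below a constant times the number of bits that describe the comparator. This bound does not grow with the number of trials, but the algorithm needs one weight per comparator.

Bousquet and Warmuth (2002) showed that a bound proportional to the number of bits can be reached in polynomial time even when the best comparator is NP-hard to find. Their comparators shift $k$ times within a pool of $m$ experts, and their algorithm pays to identify each pool member only once. Koolen et al. (2012) and Robinson and Herbster (2021) sharpened the bounds. Bousquet and Warmuth left open what off-line hardness implies for on-line algorithms. They also proposed carrying their method over to updates that keep a separate binary weight in each coordinate.

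For such updates the natural pool member is a *table*, which assigns one of two experts to each of $d$ contexts. Relearning the table after every shift costs about $dk$, whereas the comparator has only about $md+k\log(mT/k)$ bits. Assos et al. (2026) showed, under the hypergraphic planted clique conjecture, that efficient algorithms for exp-concave losses cannot attain such additive bounds, even for $m=2$. Their basic hard instance uses two tables that agree on most contexts.

We begin at the other extreme, with two *opposite* tables. The selected expert is then the product of two hidden signs, one for the context and one for the current section. Allowing any pair from $N$ signs to be queried gives the on-line Max-Cut problem of Hazan et al. (2012).

For bounded convex losses, Hazan et al. obtained additional loss $O(\sqrt{NT\log N})$, and Christiano (2014) obtained $O(\sqrt{NT})$ (see also Awasthi et al., 2015). For mixable losses, learning each pair separately gives $O(N^2)$. Matrix algorithms also give mistake bounds for predicting whether two labels agree (Gentile et al., 2013). We know of no earlier efficient algorithm that matches the loss of the best cut up to a term nearly linear in $N$.

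This paper proves the following results. All the algorithms are deterministic and run in polynomial time.

- **A fixed cut.** For every $c$-mixable loss, the additional loss is less than $2cN$ (Theorem 5).
- **A shifting cut.** If individual signs flip $k$ times in total, at unknown trials, the additional loss is $O(c(N+k\log^2T)\log(NT))$. This covers a pool of two opposite tables (Theorem 7 and Corollary 8).
- **Orthogonal maps.** For the square loss on bounded vectors, signs may be replaced by orthogonal matrices, with additional loss logarithmic in $T$. This covers any pool of tables that disagree at every context, provided the section boundaries are announced (Theorem 9 and Corollary 10).
- **Longer parities.** For products of an even number $r$ of signs, the additional loss is $O(cN^{r/2})$. For the log loss, the exponent is optimal under the usual noisy parity hypothesis (Section 5.2).

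The idea is that the master need not hold a posterior over cuts. It only needs an object that behaves like a posterior on the question currently asked. We use a positive semidefinite matrix, together with a divergence between matrices that dominates the relative entropy between their answers to any one question. Lemma 2 shows that the trace of the matrix square root supplies such a divergence for cuts, while its range is only $O(N)$.

Several ingredients come from earlier work. The relaxation is that of Goemans and Williamson (1995). The square-root potential was used by Allen-Zhu et al. (2015), the matrix entropy by Tsuda et al. (2005) and Warmuth and Kuzmin (2010), and the log-determinant by Christiano (2014). The hypothesis of Lemma 4 is a matrix form of the generalized mixability of Reid et al. (2015).

Section 2 proves the divergence inequalities, Section 3 gives the algorithms, and Section 4 analyzes them. Section 5 covers extensions and limits, and Section 6 lists open problems.

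## 2. Preliminaries

There are $T$ trials. Except in Section 4.3, each trial has two experts, indexed by $\sigma\in\{+,-\}$. Their losses $L_{t,\sigma}$ are nonnegative and finite, with no uniform bound assumed. The master's loss is $L_{t,A}$, and $L_{1..T,A}=\sum_tL_{t,A}$.

**Definition 1** (Vovk, 1990) *A loss $L$ is $c$-mixable if there is a function* pred *such that, for all probability vectors $v$, expert predictions $x$ and outcomes $y$,*
$$L(y,\mathtt{pred}(v,x))\le-c\ln\sum_\sigma v_\sigma e^{-L(y,x_\sigma)/c}.$$

The log loss has $c=1$, and the square loss on $[0,1]$ has $c=1/2$. We assume that $L$ and pred can be evaluated efficiently.

Let $\Delta(u,v)=\sum_\sigma u_\sigma\ln(u_\sigma/v_\sigma)$. By Jensen's inequality, a master that predicts with weights $v$ satisfies
$$L_{t,A}\le\sum_\sigma u_\sigma L_{t,\sigma}+c\,\Delta(u,v)\quad\text{for every probability vector }u.\tag{1}$$

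Matrices are real, symmetric and of size $D\times D$ unless stated otherwise, and $\langle A,B\rangle=\operatorname{tr}(AB)$. A convex potential $F$ defines the divergence
$$\Delta_F(Y,X)=F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle .$$

A *domain* $\mathcal K$ is the intersection of the positive semidefinite cone with an affine space that contains a positive definite matrix. A *question* is a pair of nonzero matrices $M_+,M_-\succeq0$ with $\langle M_++M_-,X\rangle=1$ for all $X\in\mathcal K$. The *answer* of $X$ is the probability vector $v_\sigma(X)=\langle M_\sigma,X\rangle$.

For cuts, the domain is the set $\mathcal E$ of positive semidefinite $N\times N$ matrices with unit diagonal. A pair $i\ne j$ gives the question
$$M_\pm=a_\pm a_\pm^\top,\qquad a_\pm=\tfrac12(e_i\pm e_j),\qquad v_\pm(X)=\tfrac12(1\pm X_{ij}).\tag{2}$$
For $z\in\{\pm1\}^N$, the answer of $zz^\top$ puts all its weight on the sign $z_iz_j$.

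**Lemma 2** *Let $F(X)=-2\operatorname{tr}X^{1/2}$. For every question of the form (2) and all $X,Y\in\mathcal E$ with $X\succ0$,*
$$\Delta_F(Y,X)\ge\Delta(v(Y),v(X)).$$

**Proof** The difference between the two sides is the divergence of
$$\varphi(X)=F(X)-\sum_\sigma v_\sigma(X)\ln v_\sigma(X).$$
It therefore suffices to show that $\varphi$ is convex on $\mathcal E$. By continuity, we need only check its second derivative at a positive definite $X\in\mathcal E$, in a direction $H$ with zero diagonal.

Write $v_\pm=v_\pm(X)$ and $\dot v=\langle M_+,H\rangle=-\langle M_-,H\rangle$. The second derivative of $\sum_\sigma v_\sigma\ln v_\sigma$ is $\dot v^2/(v_+v_-)$.

Work in an eigenbasis of $X$, with eigenvalues $\lambda_p$. The divided-difference formula for derivatives of matrix functions (Bhatia, 1997, Section V.3) gives
$$F''=\sum_{p,q}\frac{H_{pq}^2}{\lambda_p\sqrt{\lambda_q}+\lambda_q\sqrt{\lambda_p}} .$$
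By Cauchy–Schwarz, every symmetric $G$ satisfies
$$\langle G,H\rangle^2\le F''\sum_{p,q}G_{pq}^2\left(\lambda_p\sqrt{\lambda_q}+\lambda_q\sqrt{\lambda_p}\right)=F''\cdot2\operatorname{tr}(XGX^{1/2}G).$$

Take $G=v_-M_+-v_+M_-$, so that $\langle G,H\rangle=\dot v$. The cross terms in the trace vanish, because the unit diagonal gives $a_+^\top Xa_-=(X_{ii}-X_{jj})/4=0$. Also,
$$a_\sigma^\top X^{1/2}a_\sigma\le\|a_\sigma\|\,\|X^{1/2}a_\sigma\|=\sqrt{v_\sigma/2}.$$
Hence
$$\begin{aligned}2\operatorname{tr}(XGX^{1/2}G)&\le\sqrt2\left(v_-^2v_+^{3/2}+v_+^2v_-^{3/2}\right)\\&=v_+v_-\cdot\sqrt{2v_+v_-}\left(\sqrt{v_+}+\sqrt{v_-}\right)\le v_+v_-,\end{aligned}$$
using $v_+v_-\le1/4$ and $\sqrt{v_+}+\sqrt{v_-}\le\sqrt2$. Thus $F''\ge\dot v^2/(v_+v_-)$. ∎

A second potential works for more general questions. Call a question *bounded* if $M_++M_-\preceq I$.

**Lemma 3** *Let $F(X)=\operatorname{tr}(X\ln X)+(\ln D-1)\operatorname{tr}X+1$. Then $F\ge0$. For every bounded question and all $X,Y\in\mathcal K$ with $X\succ0$,*
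$$\Delta_F(Y,X)\ge\Delta(v(Y),v(X)).$$

**Proof** The minimum of $F$ is $F(I/D)=0$.

We use monotonicity of the quantum relative entropy (Lindblad, 1975) in the following form. If matrices $M_b\succeq0$ sum to $I$, and $u_b=\langle M_b,Y\rangle$ and $v_b=\langle M_b,X\rangle$, then
$$\operatorname{tr}Y(\ln Y-\ln X)\ge\sum_bu_b\ln(u_b/v_b).$$
Apply this to $M_+$, $M_-$ and $M_0=I-M_+-M_-$. It gives
$$\Delta_F(Y,X)=\operatorname{tr}Y(\ln Y-\ln X)-\operatorname{tr}Y+\operatorname{tr}X\ge\sum_{b\in\{+,-,0\}}\left(u_b\ln\frac{u_b}{v_b}-u_b+v_b\right).$$
The term $b=0$ is nonnegative, and the other two sum to $\Delta(v(Y),v(X))$. ∎

## 3. The Algorithms

The master keeps a matrix $X_t$, which we call its posterior (Figure 1). If the matrices are diagonal with trace one and $F$ is the negative entropy, this is the usual exponential weighting of experts. Table 1 lists the three schemes that we use.

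> **Parameters:** a domain $\mathcal K$, a potential $F$ and a constant $c>0$.
>
> **FOR** $t=1$ **TO** $T$ **DO**
>
> - **Posterior:** Let $X_t$ minimize $\Phi_t(X)=\sum_{s<t}\langle G_s,X\rangle+cF(X)$ over $\mathcal K$.
> - **Prediction:** Receive the question $(M_{t,+},M_{t,-})$ and the experts' predictions. Apply pred with the weights $v(X_t)$.
> - **Loss Update:** Receive the outcome and set $G_t=L_{t,+}M_{t,+}+L_{t,-}M_{t,-}$.

*Figure 1: The Matrix Posterior Algorithm. Section 4.3 specifies the prediction and $G_t$ for the Log-Determinant scheme.*

| Scheme | $F(X)$ | Use |
|---|---|---|
| Square Root | $-2\operatorname{tr}X^{1/2}$ | fixed cuts, with $\mathcal K=\mathcal E$ |
| Entropy | $\operatorname{tr}(X\ln X)+(\ln D-1)\operatorname{tr}X+1$ | bounded questions |
| Log-Determinant | $\operatorname{tr}X-\ln\det X$ | orthogonal maps, square loss |

*Table 1: The schemes.*

In each scheme $G_t\succeq0$ and the sublevel sets of $F$ in $\mathcal K$ are compact, so $X_t$ exists. It is also positive definite. In the first two schemes, $F$ has slope $-\infty$ when moving from a singular matrix towards a positive definite one. In the third, $F$ is infinite at singular matrices.

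Each trial requires solving one convex program. We analyze exact minimizers, and Appendix A shows that polynomial-time approximations suffice.

## 4. Analysis of the Algorithms

**Lemma 4** *Suppose that in every trial*
$$L_{t,A}\le\langle G_t,Y\rangle+c\,\Delta_F(Y,X_t)\quad\text{for all }Y\in\mathcal K.\tag{3}$$
*Then for every $U\in\mathcal K$,*
$$L_{1..T,A}\le\sum_{t=1}^T\langle G_t,U\rangle+c\left(F(U)-\min_{\mathcal K}F\right).$$

**Proof** Since $X_t\succ0$, the gradient of $\Phi_t$ at $X_t$ is orthogonal to every direction within $\mathcal K$. Therefore
$$\Phi_t(Y)=\Phi_t(X_t)+c\,\Delta_F(Y,X_t)\quad\text{for all }Y\in\mathcal K.\tag{4}$$
Taking $Y=X_{t+1}$ in (3) and (4) gives $L_{t,A}\le\Phi_{t+1}(X_{t+1})-\Phi_t(X_t)$. Sum over $t$, and use $\Phi_{T+1}(X_{T+1})\le\Phi_{T+1}(U)$ and $\Phi_1(X_1)=c\min_{\mathcal K}F$. ∎

### 4.1 Comparison to a Fixed Cut

Trial $t$ names a pair $i_t\ne j_t$ in $\{1,\dots,N\}$. The pairs, predictions and outcomes are arbitrary, and pairs may repeat.

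**Theorem 5** *For any $c$-mixable loss, the Square Root scheme with the questions (2) satisfies, for every $z\in\{\pm1\}^N$,*
$$L_{1..T,A}\le\sum_{t=1}^TL_{t,\,z_{i_t}z_{j_t}}+2c\left(N-\sqrt N\right).$$

**Proof** Inequality (1) with $u=v(Y)$, followed by Lemma 2, gives (3). Apply Lemma 4 with $U=zz^\top$. Then $\langle G_t,U\rangle=L_{t,z_{i_t}z_{j_t}}$ and $F(U)=-2\sqrt N$. Every $X\in\mathcal E$ has $\operatorname{tr}X^{1/2}\le\sqrt{N\operatorname{tr}X}=N$, so $\min_{\mathcal E}F\ge-2N$. ∎

The algorithm has no parameter to tune and does not need to know $T$.

### 4.2 Comparison to a Cut with k Shifts

For changing signs we enlarge the matrices by a factor of about $T$. We therefore turn to the Entropy scheme, whose bound depends only logarithmically on $D$.

**Lemma 6** *Run the Entropy scheme with a $c$-mixable loss and bounded questions. Suppose that $ww^\top\in\mathcal K$, that $\|w\|^2\le B$, and that $w^\top M_{t,\sigma_t}w=1$ for every $t$. Then*
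$$L_{1..T,A}\le\sum_{t=1}^TL_{t,\sigma_t}+cB\ln(BD).$$

**Proof** Inequality (1) and Lemma 3 give (3). Apply Lemma 4 with $U=ww^\top$, for which $\langle G_t,U\rangle=L_{t,\sigma_t}$. Boundedness forces $b=\|w\|^2\ge1$. Hence $F(U)=b\ln(bD)-b+1\le B\ln(BD)$, while $F\ge0$ everywhere. ∎

A sequence $z_1,\dots,z_T\in\{\pm1\}^N$ *has $k$ shifts* if there are $k$ pairs $(t,i)$ with $z_{t,i}\ne z_{t-1,i}$. The next proof encodes time by dyadic intervals. Herbster et al. (2020) use a related encoding for switching.

**Theorem 7** *Let $h=\lceil\log_2(T+1)\rceil$. For any $c$-mixable loss there is a polynomial-time algorithm, given $N$ and $T$, such that for every $k$ and every sign sequence with $k$ shifts,*
$$L_{1..T,A}\le\sum_{t=1}^TL_{t,\,z_{t,i_t}z_{t,j_t}}+cB\ln\big(BN(T+1)\big),\qquad B=N+4kh^2 .$$

**Proof** For an integer $\tau\ge1$, let $\pi(\tau)$ be $\tau$ with its lowest binary one erased. Let $P(t)$ be the set of positive numbers among $t,\pi(t),\pi(\pi(t)),\dots$, with $P(0)$ empty. Then $|P(t)|\le h$ for $t\le T$.

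Use $D=N(T+1)$ coordinates $e_{i,\tau}$, where $0\le\tau\le T$, and define
$$f_{i,t}=e_{i,0}+h^{-1/2}\sum_{\tau\in P(t)}e_{i,\tau}\qquad(0\le t\le T).$$
These vectors form a triangular system and hence a basis. Thus
$$\mathcal K=\{X\succeq0:\ f_{i,t}^\top Xf_{i,t}=1\text{ for all }i,t\}$$
contains a positive definite matrix and is a domain.

In trial $t$, ask $M_{t,\pm}=a_\pm a_\pm^\top$ with $a_\pm=(f_{i_t,t}\pm f_{j_t,t})/2$. Then
$$M_{t,+}+M_{t,-}=\tfrac12\left(f_{i_t,t}f_{i_t,t}^\top+f_{j_t,t}f_{j_t,t}^\top\right).$$
The two vectors on the right are orthogonal and have squared norm at most 2, so this is a bounded question.

Put $z_0=z_1$ and define
$$w_{i,0}=z_{0,i},\qquad w_{i,\tau}=\sqrt h\,\big(z_{\tau,i}-z_{\pi(\tau),i}\big)\quad(\tau\ge1).$$
Telescoping gives $w\cdot f_{i,t}=z_{t,i}$. Hence $ww^\top\in\mathcal K$, and $w^\top M_{t,\sigma}w=1$ for $\sigma=z_{t,i_t}z_{t,j_t}$.

For $\tau\ge1$, the entry $w_{i,\tau}$ is nonzero only if sign $i$ shifts in the interval $(\pi(\tau),\tau]$. These intervals have at most $h$ different lengths, and those of equal length are disjoint. So at most $kh$ such entries are nonzero, and each has square $4h$. Thus $\|w\|^2\le B$, and Lemma 6 applies. ∎

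Now let each trial present a context $j_t\in\{1,\dots,d\}$. A table $u\in\{\pm1\}^d$ selects expert $u_{j_t}$.

**Corollary 8** *For any $c$-mixable loss there is a polynomial-time algorithm, given $d$ and $T$, with additional loss*
$$O\big(c(d+k\log^2T)\log(dT)\big)$$
*against every comparator that shifts $k$ times between an unknown table $u$ and its opposite $-u$.*

**Proof** Use one constant sign $u_j$ for each context, and one further sign that records which table is active. Trial $t$ pairs that sign with context $j_t$. Apply Theorem 7 with $N=d+1$. ∎

### 4.3 Comparison to a Pool of Size m with Announced Sections

We now replace signs by orthogonal matrices. Trial $t$ presents an index $j_t\in\{1,\dots,N\}$ and an instance $x_t\in\mathbb R^p$. The outcome is $y_t\in\mathbb R^n$, and the loss is $\|y_t-\hat y_t\|^2$. We assume $\|x_t\|,\|y_t\|\le1$. A comparator consists of an $n\times p$ matrix $W$ and orthogonal $n\times n$ matrices $R_1,\dots,R_N$. It predicts $R_{j_t}^\top Wx_t$.

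Split $D=nN+p$ coordinates into $N$ blocks of size $n$ and a last block of size $p$. Let $\mathcal K$ consist of the positive semidefinite matrices whose first $N$ diagonal blocks equal $I_n$. Let the $D\times n$ matrix $J_t$ embed $\mathbb R^n$ in block $j_t$, and let $\xi_t$ be $x_t$ placed in the last block. For $X\in\mathcal K$ define
$$\mu(X)=J_t^\top X\xi_t,\qquad s(X)=\xi_t^\top X\xi_t-\|\mu(X)\|^2 .$$

The Log-Determinant scheme uses $c=4$. It predicts the projection of $\mu(X_t)$ onto the unit ball, and it sets $G_t=a_ta_t^\top$ with $a_t=J_ty_t-\xi_t$.

**Theorem 9** *For every $W$ and all orthogonal $R_1,\dots,R_N$, this scheme satisfies*
$$L_{1..T,A}\le\sum_{t=1}^T\|y_t-R_{j_t}^\top Wx_t\|^2+4\|W\|_F^2+4(nN+p)\ln T+2 .$$

**Proof** We first verify (3), for which we may assume $Y\succ0$. Write $\mu,s$ for the values at $X_t$ and $\mu',s'$ for those at $Y$. Since $J_t^\top YJ_t=I_n$,
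$$\langle G_t,Y\rangle=\|y_t-\mu'\|^2+s'.$$
If $x_t=0$, this equals $L_{t,A}$ and (3) holds. Otherwise $s,s'>0$.

The divergence $\Delta_F(Y,X_t)$ is twice the relative entropy of the Gaussian $\mathcal N(0,Y)$ with respect to $\mathcal N(0,X_t)$. Relative entropy cannot increase under the map $g\mapsto(J_t^\top g,\xi_t^\top g)$. Under both Gaussians, $\zeta=J_t^\top g$ is standard normal. Given $\zeta$, the variable $\xi_t^\top g$ has law $\mathcal N(\mu'\cdot\zeta,s')$ under the first and $\mathcal N(\mu\cdot\zeta,s)$ under the second. Therefore
$$\Delta_F(Y,X_t)\ge\frac{\|\mu'-\mu\|^2}{s}+\frac{s'}s-1-\ln\frac{s'}s .$$

Minimizing separately over $\mu'$ and $s'$, and then using $\ln(1+x)\ge x/(1+x)$, we obtain
$$\langle G_t,Y\rangle+4\Delta_F(Y,X_t)\ge\frac{4\|y_t-\mu\|^2}{4+s}+4\ln\left(1+\frac s4\right)\ge\frac4{4+s}\|y_t-\mu\|^2+\frac s{4+s}\cdot4 .$$
The right side is a convex combination of $\|y_t-\mu\|^2$ and $4$. Both are at least $L_{t,A}$, because the prediction is the projection of $\mu$ onto a unit ball that contains $y_t$. This proves (3).

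Now let $Z=[R_1,\dots,R_N,W]$ and $U=(1-1/T)Z^\top Z+I/T$, which lies in $\mathcal K$. By orthogonality, $\|Za_t\|^2=\|R_{j_t}y_t-Wx_t\|^2$ is the comparator's loss. Since $\|a_t\|^2\le2$, the sum $\sum_t\langle G_t,U\rangle$ exceeds the comparator's total loss by at most 2.

Finally, $\operatorname{tr}U\le D+\|W\|_F^2$ and $-\ln\det U\le D\ln T$, while $F\ge D$ everywhere. Lemma 4 completes the proof. ∎

**Corollary 10** *Assume the square loss, with instances and outcomes of norm at most one. In (a) and (b), assume also that the trials form $k+1$ sections and that the current section is announced. The following additional losses are attained in polynomial time.*

*(a) $O(\|w\|^2+(p+k)\log T)$ against a comparator that uses the linear predictor $w\in\mathbb R^p$ or its opposite in each section.*

*(b) $O((nd+k)\log T)$ against any pool of $m$ tables $u_a:\{1,\dots,d\}\to\{1,\dots,n\}$ such that $u_a(j)\ne u_b(j)$ for all $a\ne b$ and all $j$. Here table $a$ predicts the unit vector $e_{u_a(j)}$ in context $j$.*

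*(c) $O(nN\log T)$ against predictions $R_i^\top R_jx$, where each trial presents $(i,j,x)$ and $R_1,\dots,R_N$ are orthogonal.*

**Proof** For (a), take $n=1$ and one sign per section.

For (b), let the index $j_t$ be the context and let $x_t$ be the unit vector of the current section. The disagreement condition provides permutation matrices with $R_j^\top e_a=e_{u_a(j)}$. The column of $W$ for a section that uses table $a$ is $e_a$, so $\|W\|_F^2=k+1$.

For (c), use index $i$, take $W=[R_1,\dots,R_N]$, and place $x$ in block $j$ of the instance. ∎

### 4.4 The Bounds Measured in Bits

There are $2^{N-1}$ cuts, so keeping one weight per cut gives additional loss $c(N-1)\ln2$.

For the log loss no algorithm does better. Present the $N-1$ edges of a spanning tree, and let expert $\sigma$ give probability $1-\delta$ to outcome $\sigma$. In each trial, choose an outcome to which the master gives probability at most $1/2$. Some cut agrees with every outcome, so the additional loss is at least $(N-1)\ln(2-2\delta)$. Now let $\delta\to0$.

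The bound of Theorem 5 is therefore within a factor $2/\ln2<2.89$ of the best possible with unlimited computation. A pool of two opposite tables with $k$ shifts takes about $d+k\log_2(T/k)$ bits, and Corollary 8 matches this up to logarithmic factors.

## 5. Additional Observations

### 5.1 Why Weight Vectors Are Not Enough

Koolen et al. (2012) explain the mixing of past posteriors through the *specialists* of Freund et al. (1997), which are experts that may abstain. A comparator is represented by a collection of specialists whose awake weight is always one. The bound scales with the total weight of that collection, which is $m$ for a pool of $m$ experts.

In our terms, specialists correspond to diagonal questions, and the total weight is $\operatorname{tr}U$. The questions (2) represent every cut with trace $N$. Diagonal questions of polynomial size need nearly quadratic trace.

**Proposition 11** *For each pair $i<j$, let $M_{ij,\pm}\succeq0$ be diagonal $D\times D$ matrices with sum at most $I$, where $D\ge2$. Suppose that every $z\in\{\pm1\}^N$ has a matrix $U_z\succeq0$ with $\langle M_{ij,\sigma},U_z\rangle=\mathbf 1[z_iz_j=\sigma]$. Then some $z$ has*
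$$\operatorname{tr}U_z\ge\frac{N(N-1)}{\rho(\rho+1)},\qquad\rho=\log_2D.$$

**Proof** For a coordinate $b$, let $\Gamma_b$ be the graph of pairs with $(M_{ij,+}+M_{ij,-})_{bb}>0$. The condition $(U_z)_{bb}>0$ prescribes $z_iz_j$ on every edge of $\Gamma_b$. If a spanning forest of $\Gamma_b$ has more than $\rho$ edges, this condition holds for less than a fraction $1/D$ of all $z$.

By the union bound, some $z$ has $(U_z)_{bb}=0$ for every such $b$. Each remaining graph has at most $\rho(\rho+1)/2$ edges. Summing $\langle M_{ij,+}+M_{ij,-},U_z\rangle=1$ over all pairs gives $\binom N2\le\frac{\rho(\rho+1)}2\operatorname{tr}U_z$. ∎

### 5.2 Longer Parities

Fix an even $r$. Each trial now names a set $S$ of $r$ signs, and the comparator follows expert $z^S=\prod_{i\in S}z_i$. The second bound below uses the Kikuchi matrices of Wein et al. (2019). Guruswami et al. (2022) obtained the corresponding trade-off for off-line refutation.

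**Corollary 12** *For any $c$-mixable loss, additional loss $2c\binom N{r/2}$ is attained in polynomial time. For $r\le\ell\le N/2$, additional loss $O\big(c\,\ell\,(8N/\ell)^{r/2}\ln(eN/\ell)\big)$ is attained in time polynomial in $\binom N\ell$ and $T$.*

**Proof** For the first bound, use one sign $z^A$ for each set $A$ of size $r/2$. Split $S$ into two halves and apply Theorem 5.

For the second, index $D=\binom N\ell$ coordinates by sets $A$ of size $\ell$. The number $D'$ of these sets with $|A\cap S|=r/2$ does not depend on $S$. In falling factorials,
$$\frac{D'}D=\binom r{r/2}\frac{(\ell)_{r/2}(N-\ell)_{r/2}}{(N)_r}\ge\left(\frac\ell{8N}\right)^{r/2}.$$
These sets form disjoint pairs $\{A,A\triangle S\}$. Let $M_\pm$ be the projection onto the span of the vectors $e_A\pm e_{A\triangle S}$, and let $\mathcal K$ fix every diagonal entry at $1/D'$. These are bounded questions.

The vector $w_A=z^A/\sqrt{D'}$ satisfies the conditions of Lemma 6 with $B=D/D'$. Finally, $\ln(BD)\le2\ln D\le2\ell\ln(eN/\ell)$. ∎

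The noisy parity hypothesis (see Feldman et al., 2015) concerns $T=N^{r/2-\varepsilon}$ random sets $S$, for any fixed small $\varepsilon>0$. It says that no polynomial-time test distinguishes uniformly random labels from the labels $z^S$ of a random $z$, each flipped with probability $1/10$.

Under this hypothesis the exponent $r/2$ is optimal for the log loss. Let expert $\sigma$ give probability $9/10$ to label $\sigma$. On planted labels, the comparator loses at most $0.33T$ with high probability. On uniform labels, Markov's inequality shows that any master loses more than $0.6T$ with high probability. A guarantee of additional loss $T/4$ would therefore distinguish the two cases.

### 5.3 Bounded Losses That Are Not Mixable

Suppose that $L_{t,\sigma}\in[0,1]$ and that the master follows expert $\sigma$ with probability $v_\sigma(X_t)$. Run the Square Root scheme with $c=1/\eta$. Since
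$$(1-e^{-\eta})\sum_\sigma v_\sigma L_{t,\sigma}\le-\ln\sum_\sigma v_\sigma e^{-\eta L_{t,\sigma}},$$
the proof of Theorem 5 bounds the expected loss by $(\eta L^*+2N)/(1-e^{-\eta})$, where $L^*$ is the loss of the best cut.

Given $\bar L\ge L^*$, the choice $\eta=\min\{1,\sqrt{N/\bar L}\}$ yields additional loss $O(\sqrt{N\bar L}+N)$. Taking $\bar L=T$ recovers the bound of Christiano (2014) for cuts.

### 5.4 Hardness

It is NP-hard to approximate Max-Cut within any factor above $16/17$ (Håstad, 2001). Repeating the edges of a hard graph shows that the best comparator's loss is NP-hard to estimate within a small constant times $T$, even when $T$ is much larger than $N$. Theorem 5 is consistent with this, because the master may do better than every cut. Thus even off-line inapproximability need not cost more than a constant factor over the number of bits.

The assumption of opposite tables in Corollary 8 cannot simply be dropped. The following is the argument of Assos et al. (2026), adapted to our protocol and to the bipartite planted clique conjecture (Brennan and Bresler, 2020). Fix $0<\varepsilon<1/2$ and let $b=\lceil d^{1/2-\varepsilon}\rceil$. The conjecture implies that no polynomial-time test detects a randomly placed $d\times b$ all-ones submatrix in a uniform $d^3\times d$ binary matrix.

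Present the entries row by row under the log loss, with the columns as contexts. The two experts give probabilities $1/2$ and $3/4$ to outcome 1. One table always follows the first expert, and the other follows the second expert on the planted columns only. Using the latter table on the planted rows takes at most $k=2d$ shifts and gives loss $T\ln2-db\ln(3/2)$.

On a uniform matrix, a master's loss is at most $T\ln2-db/5$ with probability at most $e^{-db/5}$. Since $\ln(3/2)>2/5$, a guarantee of additional loss $kb/10$ against arbitrary pairs of tables would refute the conjecture.

## 6. Conclusion

For mixable losses, the best cut can be matched in polynomial time at a cost proportional to its number of bits. The same method gives additive long-term memory bounds for opposite tables and, with the square loss and announced sections, for larger pools of tables that disagree everywhere.

Several questions remain open. We do not know the best constant that an efficient algorithm can attain in Theorem 5, or whether the cost of a shift can be reduced to a single logarithm. Our results do not cover comparators that select an expert by the conjunction of two hidden bits, and they do not reach the exponent $r/2$ for odd parities. Finally, each trial solves a convex program, and we have run no experiments. An update with the same guarantee and about $N^2$ operations per trial would make the method much more practical.

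## Appendix A: Approximate Posteriors

The matrices $G_t$ do not depend on earlier posteriors, so numerical errors do not propagate. The ellipsoid method (Grötschel et al., 1988) finds $Y\in\mathcal K$ with $\Phi_t(Y)\le\Phi_t(X_t)+c\varepsilon^2$, in time polynomial in $D$, $\log(1/\varepsilon)$ and the input length. By (4), $\Delta_F(Y,X_t)\le\varepsilon^2$.

In the first two schemes, Lemmas 2 and 3 and Pinsker's inequality give $|v_\sigma(Y)-v_\sigma(X_t)|\le\varepsilon$. Predict with the weights
$$\frac{v_\sigma(Y)+\varepsilon}{1+2\varepsilon}\ge\frac{v_\sigma(X_t)}{1+2\varepsilon}.$$
This adds at most $2c\varepsilon$ to the right side of (1). With $\varepsilon=1/(t(t+1))$, the total increase is less than $2c$. In particular, the additional loss in Theorem 5 stays below $2cN$.

In the Log-Determinant scheme, $2\operatorname{tr}X_t\le\Phi_t(X_t)\le\Phi_t(I)\le2T+4D$. The divergence inequality in the proof of Theorem 9 then gives $\|\mu(Y)-\mu(X_t)\|^2\le(T+2D)\varepsilon^2$. Projection does not increase distances, and the loss is 4-Lipschitz on the unit ball. An inverse polynomial $\varepsilon$ therefore adds at most 1 to the total loss.

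## References

Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *Proc. STOC*, 2015.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *Proc. COLT*, 2015.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396, 2002.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *Proc. COLT*, 2020.

P. Christiano. Online local learning via semidefinite programming. In *Proc. STOC*, 2014.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *Proc. STOC*, 2015.

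Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Proc. STOC*, 1997.

C. Gentile, M. Herbster, and S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. In *Proc. COLT*, 2013.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. In *Proc. STOC*, 2022.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *Proc. COLT*, 2012.

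M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *Proc. NeurIPS*, 2020.

W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. In *Proc. NIPS*, 2012.

G. Lindblad. Completely positive maps and entropy inequalities. *Communications in Mathematical Physics*, 40:147–151, 1975.

M. D. Reid, R. M. Frongillo, R. C. Williamson, and N. Mehta. Generalized mixability via entropic duality. In *Proc. COLT*, 2015.

J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. In *Proc. NeurIPS*, 2021.

K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.

V. Vovk. Aggregating strategies. In *Proc. COLT*, 1990.

M. K. Warmuth and D. Kuzmin. Bayesian generalized probability calculus for density matrices. *Machine Learning*, 78:63–101, 2010.

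A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. In *Proc. FOCS*, 2019.
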